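# How Many Labels Does It Take to Foresee Negative Transfer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis Transfer Learning (HTL) corrects a source hypothesis with a linear predictor, trained on $M$ target examples with ridge parameter $\lambda$. The Leave-One-Out error shows whether the source helped only after these examples have been labeled. We ask how many randomly drawn labeled examples are needed to tell in advance, in the worst case. The input distribution is known but otherwise arbitrary on the unit ball, labels are binary, the source is bounded, and $n:=1/\lambda\le M$.

For Regularized Least Squares, a gain or loss of $\epsilon$ in expected risk can be foreseen from $\mathcal O(1/\epsilon^2)$ labels, however large $M$ is. Truncating the learned correction, as Kuzborskij and Orabona do, raises this number to $\Theta(n/\log n)$ for every small fixed $\epsilon$. Our main result covers every non-quadratic, convex, calibrated margin loss of at most quadratic growth, used for both training and evaluation, including the logistic and hinge losses. For every $j$ there is an $\epsilon>0$ for which $n/\log^{(j)}n$ labels do not suffice once $n$ is large, where $\log^{(j)}$ is the $j$-fold iterated logarithm. The proof makes the learning algorithm decode a nested secret-sharing scheme.

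## 1. Description of the Problem

Kuzborskij & Orabona (2013), with their subsequent correction, bound the gap between the Leave-One-Out (LOO) error and the risk of a least-squares HTL algorithm. Aghbalou & Staerman (2023) extend the stability analysis to classification losses. Such bounds let one judge a source at the current sample size. In practice, the decision to transfer often precedes the labeling, and transferability scores (Nguyen et al., 2020; You et al., 2021) try to anticipate the outcome of training. We study what any such score can achieve with few labels.

A *task* consists of a distribution $\mu$ of examples $(x,y)$ and a source $f'$. Here $x\in\mathbb R^d$ with $d$ arbitrary, $\|x\|\le1$, $y\in\{-1,1\}$ and $|f'|\le1$. Fix an HTL algorithm, a training size $M$ and a parameter $\lambda$ with $1\le n=1/\lambda\le M$. Let $\rho(f')=\mathbb E_S R_\mu(f_S)$ be the expected risk after training on $M$ examples with source $f'$. The *gain* is

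$$G=\rho(0)-\rho(f'),$$

and transfer is negative when $G<0$.

A *forecaster* knows $M$, $\lambda$, $f'$ and the marginal distribution of $x$, and receives $m$ i.i.d. labeled examples. Let $m_\epsilon$ be the least $m$ for which some forecaster finds the sign of $G$ with probability at least $2/3$ on every task with $|G|\ge\epsilon$.

Earlier work suggests that forecasting should be much cheaper than training. Properties of a distribution on $n$ symbols can often be estimated from $n/\log n$ samples (Valiant & Valiant, 2011), and the number of unseen species can be predicted a logarithmic factor ahead (Orlitsky et al., 2016). The closest work is by Kong & Valiant (2018), who extend Dicker (2014). Under known covariance and a fourth-moment condition, they estimate the best linear square loss from $\mathcal O(\sqrt d)$ labels. They also treat a Gaussian logistic model, and ask about more general losses. A recent preprint (arXiv:2612.50236) studies how extrapolating a population ridge curve amplifies its errors. Our lower bounds apply to all forecasters and hold although the input distribution is known exactly.

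They rest on two lemmas. The first uses a high-frequency perturbation, as in lower bounds for deconvolution (Fan, 1991). Let $g_W$ be the probability density proportional to $(\sin(Wt/6)/t)^6$. It has a finite fourth moment, and its characteristic function $\hat g_W(\omega)$ vanishes for $|\omega|\ge W$.

**Lemma 1.** *Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz and not affine. There are $W,\beta>0$, $\beta_0\in\mathbb R$ and probability densities $\pi_v\le2g_W$, $v\in[-1,1]$, such that $\hat\pi_v=\hat g_W$ on $[-W,W]$ and $\int\phi\,\pi_v=\beta_0+\beta v$.*

*Proof.* Suppose that, for every $W$, the Fourier transform of $\phi g_W$ vanishes on $|\omega|\ge2W$. As $W\to0$, the functions $\phi g_W/g_W(0)$ converge to $\phi$ as tempered distributions, by dominated convergence. Hence $\hat\phi$ is supported at the origin and $\phi$ is a polynomial. A Lipschitz polynomial is affine, which is a contradiction.

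So there are $W$, $|\omega|\ge2W$ and a phase $\varphi$ with $\beta:=\int\phi(t)g_W(t)\cos(\omega t+\varphi)\,dt>0$. Take $\pi_v(t)=g_W(t)(1+v\cos(\omega t+\varphi))$. The transform of the added term vanishes on $[-W,W]$. □

**Lemma 2.** *Let $H$ be an orthogonal $b\times b$ matrix with entries $\pm b^{-1/2}$. Draw $\theta_i\sim\pi_{v_i}$ and $\zeta_i\sim g_W$ independently, and set $z=H\theta+\delta\zeta$ with $0<\delta\le1$. The joint law of any $k\le\delta\sqrt b$ coordinates of $z$ does not depend on $v$. Moreover, $\mathbb Ez_i^4$ is bounded in terms of $W$ alone.*

*Proof.* For a vector $\omega$ supported on these $k$ coordinates,

$$\mathbb Ee^{\mathrm i\omega^\top z}=\prod_i\hat g_W(\delta\omega_i)\prod_i\hat\pi_{v_i}\big((H^\top\omega)_i\big).$$

If the first product is nonzero, then $\|\omega\|_\infty\le W/\delta$. In that case $\|H^\top\omega\|_\infty\le kW/(\delta\sqrt b)\le W$, so the second product does not depend on $v$.

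The $\theta_i$ are centered, because $\hat\pi_v$ is even near zero. Their fourth moments are bounded, because $\pi_v\le2g_W$. Independence gives the last claim. □

## 2. Limits on Forecasting HTL through Secret Sharing

Write $T_C(t)=\min(\max(t,-C),C)$. The first algorithm is the one studied by Kuzborskij & Orabona (2013).

**Algorithm 1.** *Given $C\in[2,\infty]$, output $f_S(x)=T_C(\hat w^\top x)+f'(x)$, where*

$$\hat w=\operatorname*{argmin}_w\frac1M\sum_{i=1}^M\big(w^\top x_i+f'(x_i)-y_i\big)^2+\lambda\|w\|^2 .$$

*The risk is $R_\mu(f)=\mathbb E(f(x)-y)^2$.*

Call $h:\mathbb R\to[0,\infty)$ *admissible* if it is convex, $h(t)=\mathcal O(1+t^2)$, and it is calibrated, meaning that $h'(0)$ exists and is negative. Its subgradients are then $\mathcal O(1+|t|)$. The logistic, hinge, squared hinge and square losses are admissible.

**Algorithm 2.** *Given an admissible $h$, output $f_S(x)=\hat w^\top x+f'(x)$, where*

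$$\hat w=\operatorname*{argmin}_w\frac1M\sum_{i=1}^Mh\big(y_i(w^\top x_i+f'(x_i))\big)+\lambda\|w\|^2 .$$

*The risk is $R_\mu(f)=\mathbb E\,h(yf(x))$.*

Before truncation, Algorithm 1 is Algorithm 2 with $h(t)=(1-t)^2$.

**Theorem 1.** *The following hold uniformly over $M\ge n=1/\lambda$.*

*(a) For Algorithm 1 with $C=\infty$, there is an unbiased forecast of $G$ with variance at most $64\,\mathbb Ef'(x)^2/m$. Hence $m_\epsilon\le\lceil192/\epsilon^2\rceil$.*

*(b) For Algorithm 1 with $C<\infty$, there are $\epsilon_0,c_1,c_2>0$, depending only on $C$, such that for every fixed $\epsilon\le\epsilon_0$ and all large $n$,*

$$c_1\frac n{\log n}\le m_\epsilon\le\frac{c_2}{\epsilon^4}\,\frac n{\log n}.$$

*(c) For Algorithm 2, suppose that $h$ is not a quadratic polynomial. For every $j\ge1$ there is $\epsilon=\epsilon(h,j)>0$ such that, for all large $n$,*

$$m_\epsilon>\frac n{\log^{(j)}n}.$$

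### 2.1. Implications of the Result

First, the theorem gives a dichotomy for admissible losses. A quadratic $h$ is the square loss up to scaling of the labels and an affine change of the loss, so the proof of (a) applies to it. Thus negative transfer can be foreseen at every fixed accuracy from a bounded number of labels if and only if $h$ is quadratic. In that case, median-of-means also selects an $\epsilon$-best of $K$ sources from $\mathcal O(\log K/\epsilon^2)$ labels.

Second, truncation has a cost. It improves the stability bounds of Kuzborskij & Orabona and never increases the loss. Yet it raises the cost of forecasting from a constant to $n/\log n$.

Third, the logarithmic saving familiar from unseen species is unavailable for logistic regression and support vector machines. Take $\lambda=1/M$. Even with $M/\log\log\log M$ labels and unlimited unlabeled data, every score fails on some task whose gain is bounded away from zero. Since $G$ is a difference of two expected risks, the learning curve itself cannot be forecast uniformly consistently at this budget either. The hard tasks are benign for the learner: the input second moment is $\mathcal O(\lambda)$ in operator norm, and the trained predictor stays close to its population limit.

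### 2.2. Proof of the Lower Bounds in Theorem 1

We first reduce the problem to a small finite one. A *block* consists of:

- distinct nonzero vectors $\xi_1,\dots,\xi_N$ in the unit ball, called units, with Gram matrix at most $2I$;
- offsets $o\in\{0,1\}^N$;
- two laws $P_+,P_-$ for a label vector $y\in\{-1,1\}^N$.

For $c\in[0,1]$ consider

$$\min_v\ \sum_{i=1}^Nh\big(y_i(c\,o_i+v^\top\xi_i)\big)+\tfrac12\|v\|^2. \tag{1}$$

Let $\operatorname{gain}(y)$ be the average loss over the units of the solution for $c=0$, minus that for $c=1$. For Algorithm 1, $v^\top\xi_i$ is truncated before these losses are evaluated. The *separation* of the block is $|\mathbb E_+\operatorname{gain}-\mathbb E_-\operatorname{gain}|$.

A random set $U$ is *$p$-sparse* if $\mathbb P(U\supseteq F)\le p^{|F|}$ for every fixed $F$. The block is *$(p,q)$-private* if, for every $p$-sparse set $U$ of units, $P_+$ and $P_-$ have the same marginal on $U$ with probability at least $1-q$.

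**Lemma 3.** *Fix the algorithm and $\Delta>0$. There are $\epsilon,c_0>0$ such that the following holds for all large $n$ and all $M\ge n$. If some $(p,n^{-2})$-private block has $N\le\sqrt n$ and separation at least $\Delta$, then $m_\epsilon>c_0pn$.*

*Proof.* Let $\kappa_0,\alpha\in(0,1/2]$ be constants chosen below. Place $T=\lfloor\kappa_0\alpha^2n/(2N)\rfloor$ copies of the block in orthogonal subspaces. Each unit becomes an input $\alpha\xi_i$ of probability $2\lambda/\alpha^2$, with source value $o_i$. For large $n$, these inputs have total mass $\kappa\in[\kappa_0/2,\kappa_0]$. Put the remaining mass at $x=0$, and set $f'(0)=t_0\in(0,1]$, where $h(t_0)<h(0)<h(-t_0)$.

Choose a uniform hidden sign, and draw the label vectors of the copies independently from the corresponding law $P_\pm$. These vectors fix the labels at all nonzero inputs.

*The population gain.* In the variable $v=\alpha w$, the population objective is, up to an additive constant, $2\lambda/\alpha^2$ times a sum of $T$ objectives of the form (1). The population minimizers therefore have gain

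$$G_\infty=\frac\kappa T\sum_{t=1}^T\operatorname{gain}(y^t)+(1-\kappa)\big(h(0)-\mathbb E[h(yt_0)\mid x=0]\big).$$

Comparison with $v=0$ gives $|\operatorname{gain}|\le\bar h:=\max_{[-1,1]}h$. This also holds with truncation, which cannot increase the loss when $C\ge2$.

By choosing the label distribution at $x=0$, we can give the last bracket any value in a fixed neighborhood of zero. For small $\kappa_0$, a single choice, used for both hidden signs, makes $\mathbb E_+G_\infty=-\mathbb E_-G_\infty$. These means have magnitude at least $\kappa_0\Delta/4$. Since $T\to\infty$, with probability tending to one we have $|G_\infty|\ge\kappa_0\Delta/5$, and the sign of $G_\infty$ identifies the hidden sign.

*Finite $M$.* We have $\Sigma:=\mathbb Exx^\top\preceq4\lambda I$. Fix either source, $0$ or $f'$, and let $w^*$ be the population minimizer. Both $w^*$ and $\hat w$ satisfy $\lambda\|w\|^2\le\bar h$, and hence $w^\top\Sigma w\le4\bar h$.

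Optimality of $w^*$ gives loss subgradients $r=r(x,y)$ with $\mathbb E[rx]+2\lambda w^*=0$, and admissibility gives $\mathbb Er^2=\mathcal O(1)$. Then $\frac1M\sum_ir_ix_i-\mathbb E[rx]$ is a subgradient of the empirical objective at $w^*$. By $2\lambda$-strong convexity,

$$\mathbb E(\hat w-w^*)^\top\Sigma(\hat w-w^*)\le4\lambda\cdot\frac{\alpha^2\,\mathbb Er^2}{4\lambda^2M}=\mathcal O(\alpha^2).$$

Since $|h(t)-h(t')|=\mathcal O(1+|t|+|t'|)\,|t-t'|$, the Cauchy–Schwarz inequality gives $|G-G_\infty|=\mathcal O(\alpha)$, with or without truncation. The implied constant depends only on $h$. Set $\epsilon=\kappa_0\Delta/10$ and choose $\alpha$ so that $|G-G_\infty|\le\epsilon$.

*The forecaster.* Neither the input distribution nor the source depends on the hidden sign. Let $c_0=\alpha^2/2$ and $m\le c_0pn$. In one copy, the sample hits all of $k$ given units with probability at most $(2\lambda m/\alpha^2)^k\le p^k$. The set of hit units is thus $p$-sparse, and it is independent of the label vectors.

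By privacy and a union bound over the copies, the two laws of the sample are within $T/n^2\le1/n$ in total variation. No forecaster finds the hidden sign with probability above $1/2+o(1)$. A forecaster as in the definition of $m_\epsilon$ would find it with probability at least $2/3-o(1)$. □

Next we show that problem (1) can run a feed-forward network. Define

$$\operatorname{prox}(q)=\operatorname*{argmin}_t\big\{h(t)+\tfrac12(t-q)^2\big\},\qquad\sigma(q)=\operatorname{prox}(q)-q .$$

The function $\sigma$ is nonincreasing and 1-Lipschitz, and $\sigma(0)>0$ because $h'(0)<0$. If $\sigma$ is affine, then so is $\partial h=\operatorname{prox}^{-1}-\operatorname{id}$, and $h$ is quadratic.

For an array $z$, let $|z|$ be the root mean square of its entries, and let $|V|$ be the induced norm of a matrix. A *network* of depth $J$ and norm $\Gamma\ge1$ has layers $0,\dots,J$ of nonincreasing widths and matrices with $|V_l|\le\Gamma$. It computes

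$$\bar s^0=\sigma(0)\,y,\qquad\bar s^l=\sigma(V_l\bar s^{l-1})\quad(1\le l<J),\qquad\operatorname{Net}(y)=V_J\bar s^{J-1}.$$

The idea that a layered energy model with weak feedback behaves like a feed-forward network appears in Xie & Seung (2003).

**Lemma 4.** *Replace each unit in layer $l$ of a network by $D^{J-l}$ copies. Give layer $0$ the labels $y$, and all other units the label $+1$. Let $o$ be the indicator of layer $J$. For large $D$, there are linearly independent unit vectors $\xi_i$, not depending on $y$ and with Gram matrix at most $2I$, such that the following holds. For all $y$ and $c\in[0,1]$, the solution of (1) is $v=\sum_is_i\xi_i$, where*

$$v^\top\xi_i=s_i+q_i,\qquad s_i=y_i\,\sigma\big(y_i(c\,o_i+q_i)\big), \tag{2}$$

*and the first and last layers of $q$ satisfy $|q^0|+|q^J-\operatorname{Net}(y)|=\mathcal O(1/D)$. The constants depend only on $h$, $\Gamma$ and $J$.*

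*Proof.* Let $A_l$ average over the copies in layer $l-1$, apply $V_l$, and repeat the result over the copies in layer $l$. Then $|A_l|\le\Gamma$. The widths now shrink by a factor of at least $D$ per layer, so

$$\|A_l\|\le\Gamma/\sqrt D,\qquad|A_l^\top|\le\Gamma/D .$$

Let $A$ be the block subdiagonal matrix with blocks $A_l$. For $D\ge16\Gamma^2$, the matrix $I+A+A^\top$ has unit diagonal and spectrum in $[1/2,3/2]$. Take it as the Gram matrix.

Optimality in (1) gives $v=\sum_is_i\xi_i$ with $y_is_i\in-\partial h(y_it_i)$, where $t_i=c\,o_i+v^\top\xi_i$. With $q=(A+A^\top)s$, this says that $y_it_i=\operatorname{prox}(y_i(c\,o_i+q_i))$, which is (2).

Let $(\bar s,\bar q)$ solve the second equation of (2) with $\bar q=A\bar s$. This is the feed-forward computation. Thus $\bar q^0=0$, $\bar q^J=\operatorname{Net}(y)$, and $|\bar s^l|\le K$ for a constant $K$. Put $e_l=|q^l-\bar q^l|$, $e_{-1}=0$ and $e=\max_le_l$. Since $|s^l-\bar s^l|\le e_l$,

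$$e_l\le\Gamma e_{l-1}+(\Gamma/D)(K+e).$$

Hence $e\le(J+1)\Gamma^{J+1}(K+e)/D$, which gives $e=\mathcal O(1/D)$ for large $D$. □

The next theorem constructs labels that a network can decode but a random sample cannot. It is a secret-sharing scheme with a simple decoder, in the spirit of Bogdanov et al. (2016), and it packs many secrets together, as do Franklin & Yung (1992). Its essential property is that the norm and width ratios of the decoder do not depend on the privacy thresholds $k_l$.

**Theorem 2.** *Suppose that $\sigma$ is not affine. Fix $L\ge1$, reals $\nu_+,\nu_-$ and $\eta>0$. There are constants $\Gamma,Q,\delta$ such that, for all positive integers $k_1,\dots,k_L$, there exist:*

- *a set $\Omega$ of at most $\prod_l(2k_l^2/\delta^2)$ sites;*
- *a network of depth $L+1$ and norm $\Gamma$, whose layer $l$ has $Q^{L+1-l}$ units per site;*
- *laws $P_\pm$ for its input $y$.*

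*They satisfy the following.*

*(i) $\mathbb E_\pm|\operatorname{Net}(y)-\nu_\pm\mathbf 1|\le\eta$.*

*(ii) Suppose that $k_1p\le\delta^2/15$, and that $k_le^{-k_{l-1}}\le\delta^2/15$ for $2\le l\le L$. For any $p$-sparse set of sites, with probability at least $1-e^{-k_L}$ the labels at those sites have the same law under $P_+$ and $P_-$.*

*Proof.* Apply Lemma 1 to $\sigma$. Let $b_l$ be the least power of two with $b_l\ge k_l^2/\delta^2$, and let $\Omega=[b_1]\times\dots\times[b_L]$. Let $H_l$ apply a normalized Hadamard matrix along axis $l$. The even integer $Q$, the number $\delta\le1$ and the levels $B_0,\dots,B_L$ are chosen below.

*Encoding.* We define arrays $z^l$ indexed by $\Omega\times[Q]^{L-l}$, starting from $z^L=\nu_\pm\mathbf 1$. Given $z^l$ with $l\ge1$, draw independently, for every index $i$ and every $r\in[Q]$,

$$\theta^l_{i,r}\sim\pi_{(-1)^rT_{B_l}(z^l_i)/B_l},\qquad\zeta^l_{i,r}\sim g_W,$$

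and set $z^{l-1}=H_l\theta^l+\delta\zeta^l$. Finally, draw independent labels $y_{i,r}$, $r\in[Q]$, with means $T_{B_0}(z^0_i)/B_0$.

*Decoding.* Put

$$\hat z^0_i=\frac{B_0}Q\sum_ry_{i,r},\qquad\hat z^l_i=\frac{B_l}{\beta Q}\sum_r(-1)^r\,\sigma\big(H_l^\top\hat z^{l-1}\big)_{i,r}.$$

Then $\hat z^L$ is the output of a network with the stated widths. Its norm depends only on $\sigma(0)$, $\beta$ and the $B_l$.

If $H_l^\top\hat z^{l-1}$ is replaced by $\theta^l$, the second formula has conditional mean $T_{B_l}(z^l_i)$ and conditional variance $\mathcal O(B_l^2/Q)$. Also,

$$|H_l^\top\hat z^{l-1}-\theta^l|\le|\hat z^{l-1}-z^{l-1}|+\delta|\zeta^l|,$$

and Lemma 2 gives $\mathbb E(z^l_i-T_{B_l}(z^l_i))^2\le\mathbb E(z_i^l)^4/B_l^2=\mathcal O(B_l^{-2})$. So the errors $E_l=(\mathbb E|\hat z^l-z^l|^2)^{1/2}$ satisfy

$$E_0\le\frac{B_0}{\sqrt Q}+\frac K{B_0},\qquad E_l\le KB_l\Big(E_{l-1}+\delta+\frac1{\sqrt Q}\Big)+\frac K{B_l}, \tag{3}$$

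where $K$ depends only on $\sigma$ and $\nu_\pm$. Choose $B_L,B_{L-1},\dots,B_0$ large, in this order, and then $Q$ large and $\delta$ small. This makes $E_L\le\eta$, and none of the choices involves the $k_l$. This proves (i).

*Privacy.* View the tuples $(\iota_{l+1},\dots,\iota_L)$ as the level-$l$ nodes of a tree. Its leaves are the sites and its root is at level $L$. Call a leaf *exposed* if it belongs to the given set. Call a level-$l$ node exposed if at least $k_l$ of its $b_l$ children are exposed. Let $Z_l$ collect the entries of $z^l$ whose sites lie below exposed level-$l$ nodes.

Given $z^l$, the lines of $z^{l-1}$ along axis $l$ are independent. Each line lies below one level-$l$ node and has one entry below each child of that node. If the node is exposed, the law of the line depends only on $Z_l$. Otherwise, fewer than $k_l$ entries of the line belong to $Z_{l-1}$, and by Lemma 2 their law does not depend on $z^l$.

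Thus the conditional law of $Z_{l-1}$ depends only on $Z_l$. Likewise, the conditional law of the labels at exposed sites depends only on $Z_0$. If the root is not exposed, $Z_L$ is empty, so these labels have the same law under $P_+$ and $P_-$.

An exposed root has a subtree with $k_l$ children at every level-$l$ node and all leaves exposed. A union bound over such subtrees shows that this has probability at most $p_L$, where

$$p_0=p,\qquad p_l=\binom{b_l}{k_l}p_{l-1}^{k_l}\le\Big(\frac{2e\,k_l\,p_{l-1}}{\delta^2}\Big)^{k_l}. \tag{4}$$

Since $2e^2<15$, induction gives $p_l\le e^{-k_l}$. □

*Proof of Theorem 1(c).* Since $h$ is not quadratic, $\sigma$ is not affine. It is monotone, so $\Psi(\nu)=\int_0^1\sigma(c+\nu)\,dc$ is not constant. Choose $\nu_\pm$ and $\eta>0$ with $\Psi(\nu_+)-\Psi(\nu_-)=5\eta$. Apply Theorem 2 with

$$L=j+1,\qquad k_l=\big\lceil(\log^{(L+1-l)}n)^2\big\rceil .$$

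Then apply Lemma 4 with a constant $D$ for which $|q^{L+1}-\operatorname{Net}(y)|\le\eta$. The resulting block has $N$ units, of which $|\Omega|$ are in the last layer. The number $N$ is polylogarithmic in $n$, and $|\Omega|/N$ does not depend on $n$.

Changing the source also changes the losses in the earlier, much larger layers. To account for this, we average over a scale parameter. Let $\operatorname{gain}_\gamma$ be the gain of the block with vectors $\sqrt\gamma\,\xi_i$, and define

$$\Phi(\gamma,c)=\min_v\ \gamma\sum_ih\big(y_i(c\,o_i+v^\top\xi_i)\big)+\tfrac12\|v\|^2 .$$

For $\gamma>0$, this is $\gamma$ times problem (1) for the scaled block.

As a function of $\gamma\in[0,1]$, $\Phi$ is continuous and concave and vanishes at zero. The total loss of the minimizer is a supergradient. As a function of $c$, $\Phi(1,c)$ is convex with subgradient $-\sum_io_is_i$. Integrating in each variable and using (2),

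$$N\int_0^1\operatorname{gain}_\gamma(y)\,d\gamma=\Phi(1,0)-\Phi(1,1)=\int_0^1\sum_{i:\,o_i=1}\sigma\big(c+q_i(c)\big)\,dc .$$

Under $P_\pm$, the right side has expectation within $2\eta|\Omega|$ of $|\Omega|\Psi(\nu_\pm)$. Hence, for some $\gamma\in(0,1]$, the scaled block has separation at least $\Delta=\eta|\Omega|/N$. Take $\epsilon$ and $c_0$ from Lemma 3 for this $\Delta$.

Let $p=1/(c_0\log^{(j)}n)$. Only layer $0$ has random labels, and it has $(QD)^{L+1}$ units per site. By a union bound, a $p$-sparse set of units meets layer $0$ in a $(QD)^{L+1}p$-sparse set of sites. As $n\to\infty$, we have $k_1p\to0$ and $k_le^{-k_{l-1}}\to0$, and eventually $e^{-k_L}\le n^{-2}$. By Theorem 2(ii), the block is $(p,n^{-2})$-private. Lemma 3 gives $m_\epsilon>c_0pn=n/\log^{(j)}n$. □

*Proof of the lower bound in Theorem 1(b).* Here $h(t)=(1-t)^2$ and $\sigma(q)=2(1-q)/3$. By (2), the learned correction at unit $i$ is $(2u_i+q_i)/3$, where $u_i=y_i-c\,o_i$. The nonlinearity now comes from truncation. Let

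$$\phi(q)=\big(T_C(\tfrac{2+q}3)-1\big)^2-T_C(\tfrac q3)^2 .$$

This function is Lipschitz and bounded, with different limits at $\pm\infty$. Apply Lemma 1 to it.

Let $k=\lceil2\log n\rceil$, and let $b$ be the least power of two with $b\ge k^2/\delta^2$. Under $P_\pm$, draw $\theta_1,\dots,\theta_b$ independently from $\pi_{\pm1}$ and set $z^0=H\theta+\delta\zeta$. Generate $Q$ labels at each of the $b$ sites as in Theorem 2, and use the depth-one network $\operatorname{Net}(y)=H^\top\hat z^0$. By the first bound in (3), constants $B_0,Q,\delta$ make $\mathbb E_\pm|\operatorname{Net}(y)-\theta|\le\eta$ for any prescribed $\eta$. Apply Lemma 4.

Both terms of $\phi$ are Lipschitz. The last layer therefore contributes $b\,(\beta_0\pm\beta+\mathcal O(\eta)+\mathcal O(1/D))$ to $N\,\mathbb E_\pm\operatorname{gain}$, where the constant in $\mathcal O(\eta)$ depends only on $C$.

In layer $0$, the untruncated losses are polynomials of degree two in $y$. By Lemma 2, they have equal expectations under $P_+$ and $P_-$. Truncation acts at a unit of this layer only if $|q_i|>4$, and then changes its loss by at most $q_i^2$. Its total effect is $\mathcal O(bQD\,|q^0|^2)=\mathcal O(bQ/D)$.

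Choose $\eta$ small and then $D$ large. The separation is then at least $\beta b/N=\beta/(QD+1)$, a constant. By Lemma 2 and (4), the block is $(p,n^{-2})$-private for $p=\delta^2/(15kQD)$. Lemma 3 completes the proof. □

### 2.3. Proof of the Upper Bounds in Theorem 1

Let $\tau=M\lambda\ge1$, let $X$ have rows $x_1^\top,\dots,x_M^\top$, and set $a(x)=X(X^\top X+\tau I)^{-1}x$. Given responses $u_i$, ridge regression predicts $t(x)=\sum_ia_i(x)u_i$. For a further independent example $(x_0,u_0)$, write $\mathcal Eu=u_0-t(x_0)$. The first claim below is a standard LOO bound (Zhang, 2003).

**Lemma 5.** *For i.i.d. pairs $(x_i,u_i)$, we have $\mathbb E(\mathcal Eu)^2\le4\,\mathbb Eu_0^2$. Moreover, $\|a(x)\|^2\le1/(4\tau)$ and $\|\mathbb E_x\,a(x)a(x)^\top\|\le\vartheta/\tau$, where $\vartheta=\vartheta(X)$ satisfies $\mathbb E\vartheta\le2/\sqrt n$.*

*Proof.* Fit all $M+1$ examples with unnormalized penalty $\tau$, and let $\hat e_i$ be the residuals. The Sherman–Morrison formula gives $\mathcal Eu=(1+x_0^\top(X^\top X+\tau I)^{-1}x_0)\hat e_0$, and the factor is at most $2$. Comparison with $w=0$ gives $\sum_i\hat e_i^2\le\sum_iu_i^2$. Exchangeability proves the first claim.

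The second claim follows from $s/(s+\tau)^2\le1/(4\tau)$. For the third, put $\hat\Sigma=X^\top X/M$ and use $\Sigma\preceq\hat\Sigma+\|\Sigma-\hat\Sigma\|I$. This gives the bound with $\vartheta=\lambda+\|\Sigma-\hat\Sigma\|$. Passing to the Frobenius norm shows that $\mathbb E\|\Sigma-\hat\Sigma\|\le M^{-1/2}$. □

*Proof of Theorem 1(a).* Since $\rho(f')=\mathbb E(\mathcal Ey-\mathcal Ef')^2$, the term quadratic in the labels cancels:

$$G=2\,\mathbb E[\mathcal Ey\cdot\mathcal Ef']-\mathbb E(\mathcal Ef')^2 .$$

By Lemma 5, the functional $g\mapsto\mathbb E[\mathcal Eg\cdot\mathcal Ef']$ has norm at most $4\|f'\|_{L^2}$ on square-integrable functions of $x$. It therefore equals $\mathbb E[g(x)\psi(x)]$ for some $\psi$ with $\|\psi\|_{L^2}\le4\|f'\|_{L^2}$. Conditioning on the inputs gives $\mathbb E[\mathcal Ey\cdot\mathcal Ef']=\mathbb E[y\psi(x)]$.

The forecaster knows both $\psi$ and $\mathbb E(\mathcal Ef')^2$, and outputs

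$$\frac2m\sum_{i=1}^my_i\psi(x_i)-\mathbb E(\mathcal Ef')^2 .$$

This is unbiased and has the stated variance. Chebyshev's inequality bounds $m_\epsilon$. □

*Proof of the upper bound in Theorem 1(b).* Following Lepski et al. (1999), we approximate the loss by low frequencies and estimate each frequency without bias.

Let $u=y-f'(x)$, so that $|u|\le2$, and let $\phi_u(t)=(T_C(t)-u)^2$. Its derivative is bounded and supported in $[-C,C]$. Hence, for $W\ge1$, we have $\|\phi_u*g_W-\phi_u\|_\infty=\mathcal O(1/W)$. Fourier inversion of the derivative gives

$$(\phi_u*g_W)(t)=F_0(u)+\int_{-W}^WF(\omega,u)\,\frac{e^{\mathrm i\omega t}-1}\omega\,d\omega, \tag{5}$$

with known functions $F_0,F$ bounded in terms of $C$.

Fix $W$, and let $k=\lceil8W^2n/\log n\rceil$ and $p=k/M$, so that $p\le1$ for large $n$. Draw independent indicators $I_1,\dots,I_M$ of mean $p$. Form a training set $S$ by using a labeled example when $I_i=1$ and an unlabeled draw otherwise. With probability tending to one, this takes at most $2k$ labels. The quantity

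$$Z_\omega(x)=\prod_{i=1}^M\Big(1+\frac{I_i}p\big(e^{\mathrm i\ell_i}-1\big)\Big),\qquad\ell_i=\omega\,a_i(x)u_i,$$

uses only the observed labels. Given the fully labeled set $S$, its mean is $e^{\mathrm i\omega t(x)}$. Substitute $Z_\omega(x)$ for $e^{\mathrm i\omega t}$ in (5), average over $k$ fresh labeled test examples, and call the real part $\hat R$.

We now bound the variance. Put $\chi_i=1-e^{-\mathrm i\ell_i}$, so that

$$Z_\omega(x)=e^{\mathrm i\omega t(x)}\prod_i\big(1+(I_i/p-1)\chi_i\big).$$

Let primes refer to a second test input $x'$, and put $c_i=\frac{1-p}p\chi_i\overline{\chi_i'}$. Lemma 5 gives $\|\chi\|^2\le\|\ell\|^2\le\omega^2/\tau$. Therefore

$$\sum_i|c_i|\le\Lambda:=\frac{\omega^2}{p\tau}=\frac{\omega^2n}k\le\frac{\log n}8 .$$

Comparing the product below with $\exp\sum_ic_i$ factor by factor, the covariance over the indicators satisfies

$$\big|\operatorname{Cov}(Z_\omega(x),Z_\omega(x'))\big|=\Big|\prod_i(1+c_i)-1\Big|\le e^\Lambda\Big(\Big|\sum_ic_i\Big|+\sum_i|c_i|^2\Big). \tag{6}$$

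For every fixed vector $w$, Lemma 5 also gives

$$\mathbb E_x|\ell^\top w|^2\le\frac{4\omega^2\vartheta}\tau\|w\|^2,\qquad\mathbb E_{x,x'}\sum_i\ell_i^2\ell_i'^2\le\frac{4\omega^4\vartheta}{\tau^2}.$$

Write $\chi_i=\mathrm i\ell_i+r_i$, where $|r_i|\le\min(2|\ell_i|,\ell_i^2)$, and expand

$$\chi_i\overline{\chi_i'}=\mathrm i\ell_i\overline{\chi_i'}-\mathrm ir_i\ell_i'+r_i\overline{r_i'}.$$

Apply the first bound to the sums of the first two terms, and the second bound to the sum of the third. The second bound also controls $\sum_i|c_i|^2$. We obtain

$$\mathbb E_{x,x'}\Big|\sum_ic_i\Big|\le\Lambda\big(6\sqrt\vartheta+4W^2\vartheta\big),\qquad\mathbb E_{x,x'}\sum_i|c_i|^2\le4\Lambda^2\vartheta .$$

Since $e^\Lambda\le n^{1/8}$, $\Lambda\le\omega^2\log n$ and $\mathbb E\sqrt\vartheta=\mathcal O(n^{-1/4})$, the expectation of (6) is $\omega^2o(1)$, uniformly in $|\omega|\le W$ and $M\ge n$.

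This controls pairs of distinct test examples. For a single test example,

$$\mathbb E|Z_\omega(x)-1|^2\le e^\Lambda-1+\omega^2\,\mathbb Et(x)^2,$$

and $\mathbb Et(x)^2=\mathcal O(1)$ by Lemma 5. After division by $k$, this too is $\omega^2o(1)$.

The test average of $F(\omega,u)(Z_\omega(x)-1)$ thus deviates from its conditional mean given $S$ by $|\omega|\,o(1)$ in $L^2$. Integrating in (5),

$$\mathbb E|\hat R-R_\mu(f_S)|\le\mathcal O(1/W)+o(1).$$

Take $W$ to be a large multiple of $1/\epsilon$. Since $0\le R_\mu(f_S)\le(C+2)^2$, the average of $\mathcal O(\epsilon^{-2})$ independent runs is within $\epsilon/3$ of $\rho(f')$ with probability at least $0.9$. Do the same for the zero source. The total number of labels is $\mathcal O(\epsilon^{-4}n/\log n)$. □

## 3. Conclusions

With a known input distribution and $n=1/\lambda\le M$, the worst-case number of random labels needed to foresee negative transfer is as follows.

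| Algorithm | Labels | Accuracy |
|---|---|---|
| Least squares | $\mathcal O(1)$ | every fixed $\epsilon$ |
| Truncated least squares | $\Theta(n/\log n)$ | every small fixed $\epsilon$ |
| Any non-quadratic admissible loss | more than $n/\log^{(j)}n$ for large $n$ | $\epsilon\le\epsilon(h,j)$ |

The three cases differ in how often a nonlinearity can act on the labels. For least squares it never does, and the gain is linear in them. Truncation acts once, which costs all but one logarithm. A non-quadratic training loss can act any fixed number of times, and each layer exponentiates the protection of the hidden sign.

Three questions remain open. The accuracy $\epsilon(h,j)$ in our proof decreases quickly with $j$, and we have not determined its true order. We prove no upper bound for non-quadratic losses. Finally, our lower bounds concern randomly drawn labels and do not cover a forecaster that chooses which inputs to label.
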